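# A Two-Thirds Law for Equalized Odds under Malicious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy survives when a classifier must satisfy Equalized Odds on data with malicious noise rate $\alpha$. Blum, Okoroafor, Saha and Stangl (2024) showed that randomization protects Demographic Parity and Equal Opportunity, but that Equalized Odds can lose constant accuracy. Their example has two labels, a tiny group and an exact constraint. We ask what can be saved with equally large groups, $K$ equally likely labels and a tolerance $\varepsilon$.

The answer is governed by $b\asymp\alpha K/\varepsilon$. For $b\ge1$ and tolerance measured in Hellinger distance, the fraction of accuracy that survives in the worst case is $\Theta(1/K+\varepsilon^2+b^{-2/3})$. The lower bound holds for every randomized, improper classifier. The upper bound needs a new post-processing, because the randomized expansion of Blum et al. gives $b^{-1}$ in place of $b^{-2/3}$. We also obtain tight rates for a scale of stronger tolerances, ending at the four-fifths rule. For total variation we show that the exponent lies between $(\sqrt5-1)/2\approx0.618$ and $2/3$. We do not close this gap.

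## 1 Introduction

A fairness constraint ties the treatment of different people together. An adversary who controls a few training examples can therefore affect many people whose records it never touched.

Konstantinov and Lampert (2022) proved lower bounds on this effect for proper learners. Blum et al. (2024) showed that much of it disappears if the learner may occasionally replace a prediction by a coin flip, with fairness required on the corrupted distribution. Their $(P,Q)$-expansion loses $O(\alpha)$ accuracy under Demographic Parity and $O(\sqrt\alpha)$ under Equal Opportunity. Under Equalized Odds they prove a loss of $\Omega(1)$, by erasing all signal in a group of mass $\alpha$.

That example suggests three remedies: make the groups equally large, relax the constraint, and randomize more carefully. We determine how far these remedies go when used together.

With two labels, guessing already has accuracy $1/2$, so at most a constant factor is at stake. With many labels, the best fair accuracy can fall from $1-o(1)$ to $o(1)$. This happens even when every group–label pair is almost entirely clean.

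### 1.1 Our Contributions

The $(P,Q)$-expansion draws the replacement label independently of the prediction it replaces. We allow the two to be dependent.

**Definition 1 (Kernel expansion).** For a classifier $h$ with labels in $[K]$ and a row-stochastic $K\times K$ matrix $M$, the classifier $h_M$ computes the prediction $y$ of $h$ and outputs $i$ with probability $M_{yi}$. The kernel expansion of $\mathcal H$ consists of all $h_M$ with $h\in\mathcal H$.

Our question is:

> *When the noise exceeds what the fairness tolerance can absorb, what fraction of the clean fair accuracy can a learner keep?*

Put $b=2K\alpha/((1-\alpha)\varepsilon)$ and suppose $b\ge1$. For two equally large groups with uniform labels, we prove the following.

1. For Hellinger tolerance, the worst-case fraction is $\Theta(1/K+\varepsilon^2+b^{-2/3})$.
2. For the $L_r$ tolerance of Section 3.1, with $2\le r\le\infty$, it is $\Theta_r(1/K+\varepsilon^r+b^{-r/(r+1)})$.
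3. For total variation, it is $\Omega(1/K+\varepsilon+b^{-2/3})$ and $O(1/K+\varepsilon+b^{-0.618})$.
4. When $b\varepsilon\le1$, the $(P,Q)$-expansion keeps $\Theta(1/K+1/b)$ for all these tolerances. It is thus optimal up to constants for ratio constraints, and can be polynomially suboptimal for every finite $r$.

For example, take $\alpha=K^{-3/2}$ and Hellinger tolerance $\varepsilon=1/K$. Only an $O(K^{-1/2})$ fraction of any group–label pair can be corrupted. Starting from accuracy $1-o(1)$, the best worst-case guarantee is $\Theta(K^{-1/3})$. The $(P,Q)$-expansion guarantees $\Theta(K^{-1/2})$.

## 2 Related Work

Malicious noise is due to Valiant (1985) and was analyzed by Kearns and Li (1993). The closest work to ours is Blum et al. (2024), whose formulation we adopt.

Konstantinov and Lampert (2022) and Celis, Mehrotra and Vishnoi (2021) give accurate binary learners whose unfairness scales with the noise rate divided by the smallest relevant group mass. That tolerance corresponds to constant $b$, whereas we study large $b$. Agarwal et al. (2025) prove that the accuracy of the optimal randomized fair classifier is robust under Demographic Parity, Equal Opportunity and Predictive Equality. We know of no earlier rates for multiclass Equalized Odds under malicious noise.

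Equalized Odds and its enforcement by post-processing come from Hardt, Price and Srebro (2016). Putzel and Lee (2022) extend both to many labels, using stochastic matrices as in Definition 1. Alghamdi et al. (2022) study multiclass constraints in ratio form. Our contribution on this side is the choice of matrix and its worst-case optimality.

Two of our tools come from elsewhere.

- The upper bound uses the change of density of Lewis (1978), which gives a form of the Kadec–Snobar projection bound.
- The total variation lower bound applies polynomial hashing recursively. A single round is the standard deterministic point-query sketch (DeVore, 2007; Nelson, Nguyen and Woodruff, 2014).

The resulting Lemma 7 can be read as a bound on the $1/2$-nuclear quasi-norm of the identity on $\ell_1^n$. Such quasi-norms are studied by Hinrichs and Pietsch (2010). We have not compared the lemma with their estimates.

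## 3 Preliminaries

A distribution $\mathcal D$ generates features $X$, a group $Z\in\{A,B\}$ and a label $Y\in[K]$. A *cell* is an event $\{Z=z,Y=y\}$, and $w>0$ denotes the smallest cell probability. We call $\mathcal D$ *balanced* if every cell has probability $1/(2K)$.

A classifier $f$ maps $(x,z)$ to a distribution on $[K]$. Its accuracy $\operatorname{acc}(f)$ is always measured on $\mathcal D$. Row $y$ of its *confusion matrix* in group $z$ is the law of its prediction in cell $(z,y)$. Distributions are row vectors.

### 3.1 Fairness Notions

Equalized Odds requires the two confusion matrices to be equal. To relax it, define for distributions $P,Q$ and $1\le r<\infty$

$$
d_r(P,Q)=\Bigg(\sum_i\frac{P_i+Q_i}{2}\left|\frac{P_i-Q_i}{P_i+Q_i}\right|^r\Bigg)^{1/r},
\qquad
d_\infty(P,Q)=\max_i\frac{|P_i-Q_i|}{P_i+Q_i}.
$$

Coordinates with $P_i+Q_i=0$ are omitted. These are the Puri–Vincze distances. Each is an $L_r$ norm under a probability measure, so they are nondecreasing in $r$.

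The case $r=1$ is total variation, $r=2$ is Hellinger distance up to constants, and $r=\infty$ is a ratio constraint (Appendix A). A classifier is *$(\varepsilon,r)$-fair* if, for every label, its two confusion rows are within $\varepsilon$ in $d_r$.

Throughout, $0<\varepsilon<1/2$ and $\gamma_r=r/(r+1)$. Expressions at $r=\infty$ are read as limits.

### 3.2 Adversary Model

We work in the large-sample limit. The learner sees $\widetilde{\mathcal D}=(1-\alpha)\mathcal D+\alpha\mathcal Q$, where $0<\alpha<1$ and the adversary chooses $\mathcal Q$. Equivalently, the adversary adds to $\mathcal D$ a nonnegative measure $\mu$ of mass at most $\beta=\alpha/(1-\alpha)$, and the sum is normalized. Our lower bounds need neither deletions nor adaptivity. Set

$$
b=\frac{\beta}{w\varepsilon}.
$$

For balanced distributions, $b=2K\beta/\varepsilon$.

### 3.3 Core Learning Problem

A *benchmark* is a classifier $h^*$ of positive accuracy that satisfies exact Equalized Odds on $\mathcal D$. The learner must be fair on $\widetilde{\mathcal D}$ and accurate on $\mathcal D$.

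**Definition 2 (Retention).** The worst-case retention is

$$
\Lambda_r(K,\alpha,\varepsilon)=\inf_{\mathcal D,h^*,\widetilde{\mathcal D}}\ \sup_f\ \frac{\operatorname{acc}(f)}{\operatorname{acc}(h^*)}.
$$

The infimum is over balanced distributions, benchmarks and corruptions. The supremum is over all classifiers that are $(\varepsilon,r)$-fair on $\widetilde{\mathcal D}$.

As in Blum et al., our upper bounds exhibit a good member of an expanded class. Maximizing corrupted accuracy over the fair members of that class comes within $\beta$ of its clean accuracy, without knowledge of $h^*$.

Our lower bounds also constrain a learner that promises fairness on the *true* distribution, whatever it may be. Such a learner must be fair on $\widetilde{\mathcal D}$, which could itself be the truth.

## 4 Main Results: Hellinger and Stronger Tolerances

We first bound the total violation that the adversary can create.

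**Proposition 1 (Confusion matrices after corruption).** Let $v_y$ be the difference between the two confusion rows of $h^*$ for label $y$ on $\widetilde{\mathcal D}$. Then $\sum_y\|v_y\|_1\le2b\varepsilon$.

The adversary must therefore choose between a few large violations and many small ones. The proofs for this section are in Appendix B.

### 4.1 The Optimal Rate

**Theorem 2 (Upper Bound).** Let $2\le r\le\infty$. For every distribution, balanced or not, every benchmark and every corruption, there is a stochastic matrix $M$ such that $h^*_M$ is $(\varepsilon,r)$-fair on $\widetilde{\mathcal D}$ and

$$
\operatorname{acc}(h^*_M)\ge\frac{\operatorname{acc}(h^*)}{4\lceil(2b)^{\gamma_r}\rceil}.
$$

The matrix depends only on the corrupted confusion matrices and the parameters, and it is the same for both groups.

Here is where $2/3$ comes from. We cancel the $n$ largest violations by subtracting a projection. To keep probabilities nonnegative, we scale the result by about $1/n$. Each remaining violation has size $O(b\varepsilon/n)$, and for $r=2$ a suitable projection enlarges it by only $O(\sqrt n)$. The final violation is $O(b\varepsilon/n^{3/2})$, so $n\asymp b^{2/3}$ suffices.

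**Theorem 3 (Lower Bound).** Let $1\le r\le\infty$, and let $n$ be an integer with

$$
1\le n\le\min\{K/3,\ (2\varepsilon)^{-r},\ b^{\gamma_r}\}.
$$

There are a balanced distribution, a benchmark of accuracy at least $1-2n/K$, and a corruption such that every classifier that is $(\varepsilon,r)$-fair on $\widetilde{\mathcal D}$ has accuracy at most $12/n$.

The construction has a few *probe* labels that share one feature value. Into each probe, the adversary plants features from one block of the other labels, in one group only. If the classifier recognizes that block, its predictions on the probe differ between the groups. A few probes thus constrain the classifier on the whole population.

**Corollary 4.** For $2\le r\le\infty$, with constants depending only on $r$,

$$
\Lambda_r(K,\alpha,\varepsilon)=\Theta\Big(\min\Big\{1,\ \frac1K+\varepsilon^r+b^{-r/(r+1)}\Big\}\Big).
$$

### 4.2 The $(P,Q)$-Expansion

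With $K$ labels, a member of the $(P,Q)$-expansion keeps the prediction of $h$ with probability $a_z$ in group $z$. Otherwise it draws a label from a distribution that depends only on $z$.

**Proposition 5.** Let $1\le r\le\infty$. The $(P,Q)$-expansion of $\{h^*\}$ always contains a classifier that is $(\varepsilon,r)$-fair on $\widetilde{\mathcal D}$ and has accuracy at least $\min\{1/2,1/(2b)\}\operatorname{acc}(h^*)$. For $K\ge6$, there is a balanced instance with $\operatorname{acc}(h^*)=1-3/K$ in which every fair member has accuracy at most $1/K+2\varepsilon+8/b$.

## 5 Main Results: Total Variation

Since $d_1\le d_2$, Theorem 2 keeps an $\Omega(b^{-2/3})$ fraction under total variation too, for $b\ge1$. Theorem 3 gives only the exponent $\gamma_1=1/2$. One might expect the formula $r/(r+1)$ to remain correct at $r=1$, but the adversary can do better.

**Theorem 6 (Lower Bound).** For every $0<\gamma<(\sqrt5-1)/2$ there is a constant $C_\gamma$ with the following property. For all $K,\alpha,\varepsilon$, there is a balanced instance with $\operatorname{acc}(h^*)\ge1/2$ in which every classifier that is $(\varepsilon,1)$-fair on $\widetilde{\mathcal D}$ has accuracy at most

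$$
C_\gamma\Big(\frac1K+\varepsilon+b^{-\gamma}\Big).
$$

A pair of probes lets the adversary impose a linear test on the classifier. Planting more mass makes the test more precise. Once the budget is divided optimally, a family of tests costs the square of the sum of the square roots of their norms. We need a cheap family that detects every large coordinate.

**Lemma 7 (Cheap tests).** For every $\theta>(\sqrt5-1)/2$ there is $C\ge1$ such that, for every power of two $n$, there are nonzero $u_1,\dots,u_J\in\mathbb R^n$ satisfying

$$
\|\psi\|_\infty\le\sum_j|\langle u_j,\psi\rangle|\qquad\text{for all }\psi\in\mathbb R^n,
\tag{1}
$$

and

$$
J\le Cn,\qquad \sum_j\|u_j\|_1\le Cn,\qquad \sum_j\sqrt{\|u_j\|_1/n}\le Cn^{\theta/2}.
$$

The coordinate vectors give $\theta=1$. A round of hashing replaces $\theta$ by $(1+\theta)/(2+\theta)$. The iterates $1,\frac23,\frac58,\frac{13}{21},\dots$ converge to $(\sqrt5-1)/2$. Both proofs are in Appendix C.

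## 6 Discussion

Equal group sizes do not make multiclass Equalized Odds robust. A few confusable labels let the adversary constrain predictions on all the others. Better randomization recovers a polynomial factor over the $(P,Q)$-expansion, and Corollary 4 shows that only constants can be gained beyond it when $r\ge2$.

The exponent for $1\le r<2$ remains open. Our results place it between $\max\{(\sqrt5-1)/2,\gamma_r\}$ and $2/3$, and we do not claim that either end is correct. Our lower bounds use nearly perfect or constant-accuracy benchmarks and a tolerance imposed on each whole row. They do not address perfect benchmarks, entrywise additive tolerances, or tolerances averaged over labels.

## References

- S. Agarwal, A. Deshpande, R. Rajaraman, R. Sundaram. Optimal fair learning robust to adversarial distribution shift. ICML, 2025.
- W. Alghamdi et al. Beyond Adult and COMPAS: Fairness in multi-class prediction. arXiv:2206.07801, 2022.
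- A. Blum, P. Okoroafor, A. Saha, K. Stangl. On the vulnerability of fairness constrained learning to malicious noise. AISTATS, 2024. arXiv:2307.11892.
- L. E. Celis, A. Mehrotra, N. K. Vishnoi. Fair classification with adversarial perturbations. NeurIPS, 2021.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- A. Hinrichs, A. Pietsch. $p$-nuclear operators in the sense of Grothendieck. *Math. Nachr.*, 2010.
- M. Kearns, M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.
- N. Konstantinov, C. H. Lampert. Fairness-aware PAC learning from corrupted data. *JMLR*, 2022.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- J. Nelson, H. L. Nguyen, D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.*, 2014.
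- P. Putzel, S. Lee. Blackbox postprocessing for multiclass fairness. arXiv:2201.04461, 2022.
- L. G. Valiant. Learning disjunctions of conjunctions. IJCAI, 1985.

## Appendix A. Fairness Notions

| Order | Meaning for two confusion rows $P,Q$ |
|---|---|
| $r=1$ | $d_1$ is the largest gap in the probability of any set of predictions. |
| $r=2$ | $d_2^2\le\sum_i(\sqrt{P_i}-\sqrt{Q_i})^2\le2d_2^2$. With equal group priors, the mutual information between group and prediction lies in $[d_2^2/2,\ d_2^2\ln2]$. |
| $r=\infty$ | $d_\infty\le\varepsilon$ bounds all probability ratios by $(1+\varepsilon)/(1-\varepsilon)$. The four-fifths rule is $\varepsilon=1/9$. |

## Appendix B. Proofs

### B.1 Upper Bound

**Proof of Proposition 1.** The corrupted row of cell $(z,y)$ is a mixture of the clean row and another distribution. The latter has weight at most $\mu(z,y)/w$, where $\mu(z,y)$ is the mass added to the cell. So the row moves by at most $2\mu(z,y)/w$ in $\ell_1$. The clean rows agree across groups. Summing over cells gives $\sum_y\|v_y\|_1\le2\beta/w=2b\varepsilon$. ∎

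The next lemma is a consequence of Lewis's theorem. We include a proof.

**Lemma 8.** Let $E\subseteq\mathbb R^K$ have dimension $d\ge1$. There are $\rho\in\mathbb R^K_{\ge0}$ with $\sum_i\rho_i=d$ and a matrix $\Pi$ with rows in $E$ such that $v\Pi=v$ for $v\in E$, and for all $y,i$,

$$
|\Pi_{yi}|\le\rho_i,\qquad \sum_{i:\rho_i>0}\frac{\Pi_{yi}^2}{\rho_i}\le1.
$$

*Proof.* Fix a basis of $E$, and let the column vector $g^0_i\in\mathbb R^d$ list its $i$th coordinates. Minimize $\sum_i\|Lg^0_i\|_2-\log|\det L|$ over invertible $L$. The first term is a norm on matrices, so the objective tends to infinity as $\|L\|\to\infty$ or $\det L\to0$. Hence a minimizer exists.

Put $g_i=Lg^0_i$ and $\rho_i=\|g_i\|_2$. Differentiating along $(I+tH)L$ at $t=0$, for every matrix $H$, gives

$$
\sum_{i:\rho_i>0}\frac{g_ig_i^{\mathsf T}}{\rho_i}=I_d.
\tag{2}
$$

Taking traces gives $\sum_i\rho_i=d$.

Define $\Pi_{yi}=\langle g_y,g_i\rangle/\rho_y$, with a zero row when $\rho_y=0$. The elements of $E$ are exactly the vectors $(\langle c,g_i\rangle)_i$. So the rows of $\Pi$ lie in $E$, and (2) gives $v\Pi=v$ on $E$. The first inequality is Cauchy–Schwarz. The second is (2) evaluated at the unit vector $g_y/\rho_y$. ∎

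For a distribution $\nu$ and a vector $u$ supported on its support, let $\|u\|_{r,\nu}$ be the $L_r(\nu)$ norm of $(u_i/\nu_i)_i$. If $P,Q\ge\nu/2$ and they agree off the support of $\nu$, then

$$
d_r(P,Q)\le\|P-Q\|_{r,\nu}.
\tag{3}
$$

This holds because $d_r^r=\frac12\sum_i|P_i-Q_i|^r(P_i+Q_i)^{1-r}$ and $P+Q\ge\nu$. The case $r=\infty$ follows by taking limits, here and below.

**Proof of Theorem 2.** Let $V=\sum_y\|v_y\|_1\le2b\varepsilon$. If $V=0$, take $M=I$. Otherwise put

$$
n=\lceil(2b)^{\gamma_r}\rceil,\qquad a=\frac1{4n},\qquad \tau_i=\frac1V\sum_y|(v_y)_i|.
$$

Let $E$ be the span of the $n$ vectors $v_y$ of largest $\ell_1$ norm, or of all of them if $n\ge K$. Every remaining vector has norm at most $V/n$. Apply Lemma 8, with $d=\dim E\le n$, and define

$$
M_{yi}=a(I-\Pi)_{yi}+\Big(\frac34-a\Big)\frac{\rho_i}{d}+\frac{\tau_i}{4},
\qquad
\nu=\frac12\Big(\frac\rho d+\tau\Big).
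$$

*Validity and accuracy.* Each $v_y$ has coordinate sum zero, so every row of $\Pi$ does too. Thus the rows of $M$ sum to one. Since $a\le1/4$ and $a|\Pi_{yi}|\le\rho_i/(4d)$,

$$
M_{yi}\ge a\,\mathbf 1[y=i]+\nu_i/2.
\tag{4}
$$

So $M$ is stochastic. It keeps each prediction with probability at least $a$, which gives the accuracy bound.

*Fairness.* Post-processing multiplies both confusion matrices on the right by $M$. By (4), every resulting row is at least $\nu/2$. A row difference $v=v_y$ has sum zero, so it becomes

$$
vM=a(v-v\Pi).
$$

This vector is supported on the support of $\nu$, and it vanishes if $v\in E$.

Otherwise $\|v\|_1\le V/n$. Also $|v_i|\le V\tau_i\le2V\nu_i$, so

$$
\|v\|_{r,\nu}\le(2V)^{1-1/r}(V/n)^{1/r}\le2Vn^{-1/r}.
$$

Since $\rho\le2d\nu$, Lemma 8 shows that each row $\pi$ of $\Pi$ has $\|\pi\|_{\infty,\nu}\le2d$ and $\|\pi\|_{2,\nu}^2\le2d$. For $r\ge2$ this gives $\|\pi\|_{r,\nu}\le(2d)^{1-1/r}$. By the triangle inequality,

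$$
\|v\Pi\|_{r,\nu}\le\frac Vn(2n)^{1-1/r}\le2Vn^{-1/r}.
$$

Therefore $\|vM\|_{r,\nu}\le Vn^{-1-1/r}\le\varepsilon$, and (3) finishes the proof. ∎

### B.2 Probe Instances

All our lower bounds use the following template. Designate some labels as *probes*, and divide the others into nonempty blocks $S_1,\dots,S_n$. Let $T_1,\dots,T_n$ be the partition of $[K]$ obtained by adding the probes to $S_1$.

The clean distribution is balanced. In both groups, $X=*$ if $Y$ is a probe, and $X=Y$ otherwise. The benchmark predicts a fixed probe on $*$ and predicts $X$ elsewhere. It is Bayes optimal, satisfies exact Equalized Odds, and errs only on probes.

To *plant* a distribution $\lambda$ on $[n]$ with strength $s>0$ in a probe and a group $z$, add mass $s/(2K)$ to that cell. The added feature is uniform on $S_i$, where $i\sim\lambda$. Each probe is planted once, in one group. The corruption is allowed if the strengths sum to at most $2K\beta=b\varepsilon$.

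Fix a classifier $f$ and a group $z$, and let $z'$ be the other group. Write

$$
U=f(*,z),\qquad U'=f(*,z'),\qquad Q_i=\frac1{|S_i|}\sum_{x\in S_i}f(x,z),\qquad G_{ik}=Q_i(T_k).
$$

The $n\times n$ matrix $G$ is stochastic. For a probe planted in group $z$, the two corrupted confusion rows are

$$
(1-\delta)U+\delta\sum_i\lambda_iQ_i\quad\text{and}\quad U',\qquad\text{where }\delta=\frac{s}{1+s}.
\tag{5}
$$

The probes share a feature, so together they contribute at most $1/K$ to the accuracy within group $z$. Block $i$ contributes at most $|S_i|G_{ii}/K$. Hence

$$
\operatorname{acc}(f\mid Z=z)\le\frac1K+\frac{\max_i|S_i|}{K}\operatorname{tr}G.
\tag{6}
$$

### B.3 Lower Bounds

**Proof of Theorem 3.** Use $2n$ probes, indexed by $(z,i)\in\{A,B\}\times[n]$. Divide the other $K-2n\ge n$ labels as evenly as possible into $n$ blocks, so that $|S_i|\le K/n$. In probe $(z,i)$ and group $z$, plant the point mass at $i$ with strength $s=b\varepsilon/(2n)$.

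Let $f$ be fair and fix $z$. By (6), it suffices to prove $\operatorname{tr}G\le11$. We may assume $\operatorname{tr}G\ge1$.

Put $P_i=(1-\delta)U+\delta Q_i$ and $\Delta=\delta(\operatorname{tr}G-1)\ge0$. Because the $T_i$ partition $[K]$,

$$
\sum_i\big(P_i(T_i)-U'(T_i)\big)=\Delta,
\qquad
\sum_i\frac{P_i(T_i)+U'(T_i)}2=1+\frac\Delta2.
$$

By (5), $d_r(P_i,U')\le\varepsilon$. Hölder's inequality under the measure $(P_i+U')/2$ gives

$$
P_i(T_i)-U'(T_i)\le2\varepsilon\Big(\frac{P_i(T_i)+U'(T_i)}2\Big)^{1-1/r}.
$$

Summing over $i$ and using concavity,

$$
\Delta\le2\varepsilon n^{1/r}(1+\Delta/2)^{1-1/r}\le2\varepsilon n^{1/r}(1+\Delta/2).
$$

Since $2\varepsilon n^{1/r}\le1$, we get $\Delta\le4\varepsilon n^{1/r}\le2$. Finally,

$$
\operatorname{tr}G=1+\Delta+\frac\Delta s\le3+\frac{8n^{1+1/r}}b\le11.\qquad\blacksquare
$$

**Proof of Corollary 4.** The learner can use the best of three classifiers.

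- Theorem 2 keeps a fraction at least $\frac1{12}\min\{1,b^{-\gamma_r}\}$.
- Uniform guessing is exactly fair and has accuracy $1/K$.
- For any finite $r\ge1$, follow $h^*$ with probability $\varepsilon^r$ and output a fixed label otherwise. Then $d_r^r\le d_1\le\varepsilon^r$ for every pair of rows.

For the converse, put $N=\min\{K/3,(2\varepsilon)^{-r},b^{\gamma_r}\}$. If $N\ge1$, apply Theorem 3 with $n=\lfloor N\rfloor\ge N/2$. The benchmark has accuracy at least $1/3$, so $\Lambda_r\le72/N$. Any instance with a perfect benchmark shows $\Lambda_r\le1$, which also covers $N<1$. ∎

**Proof of Proposition 5.** Use $V$ and $\tau$ from the proof of Theorem 2; the case $V=0$ is immediate. Keep the prediction with probability $a=\min\{1/2,1/(2b)\}$, and otherwise draw from $\tau$. Every confusion row is then at least $\tau/2$. Every row difference is bounded coordinatewise by $aV\tau\le\varepsilon\tau$. So $d_r\le d_\infty\le\varepsilon$.

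For the second claim, use two blocks and four probes. In each group, plant each block in its own probe with strength $s=b\varepsilon/4$. The two probes planted in $z$ have the same row in $z'$. For a fair classifier, their rows in $z$ are therefore within $2\varepsilon$ in total variation.

For a member of the expansion, this distance equals $\delta a_z$, because the blocks are disjoint. Hence $a_z\le2\varepsilon(1+1/s)=2\varepsilon+8/b$. The accuracy within group $z$ is at most $a_z+1/K$. ∎

## Appendix C. Total Variation Proofs

**Proof of Lemma 7.** The coordinate vectors prove the statement for $\theta=1$. Suppose it holds for some $\theta\in(0,1]$ with constant $C$. We prove it for $\theta'=(1+\theta)/(2+\theta)$. This suffices, because that map is a contraction on $[0,1]$ with fixed point $(\sqrt5-1)/2$.

The case $n=1$ is trivial. For $n\ge2$, let $q$ be the least power of two with $q\ge n^{1/(2+\theta)}$. Then $q$ divides $n$, and

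$$
2\le q<2n^{1/(2+\theta)},\qquad n\le q^3,\qquad q^2\le4n.
$$

Over $\mathbb F_q$, choose $n/q\le q^2$ distinct polynomials of degree at most two with zero constant term. Add every constant to each of them, obtaining distinct polynomials $F_1,\dots,F_n$. For each $\xi\in\mathbb F_q$, the map $i\mapsto F_i(\xi)$ takes every value exactly $n/q$ times.

Define $H_\xi:\mathbb R^n\to\mathbb R^q$ by

$$
(H_\xi\psi)_c=\sum_{i:F_i(\xi)=c}\psi_i.
$$

Two distinct polynomials agree in at most two points. Thus the average over $\xi$ of $(H_\xi\psi)_{F_i(\xi)}$ differs from $\psi_i$ by at most $2\|\psi\|_1/q$. It follows that

$$
\|\psi\|_\infty\le\frac2q\|\psi\|_1+\frac1q\sum_\xi\|H_\xi\psi\|_\infty.
\tag{7}
$$

The new family has two kinds of vectors:

- the $n$ vectors $(2/q)e_i$;
- for each $\xi$ and each $u$ in the old family in dimension $q$, the vector $\big(u_{F_i(\xi)}/q\big)_{i\le n}$.

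A vector of the second kind has inner product $\langle u,H_\xi\psi\rangle/q$ with $\psi$. Applying (1) in dimension $q$ to each term of the sum in (7) therefore proves (1) in dimension $n$.

A vector of the second kind has $\ell_1$ norm $n\|u\|_1/q^2$. So the new family has at most $n+Cq^2\le(1+4C)n$ vectors, and their norms sum to at most $2n/q+Cn\le(1+C)n$. The sum of square roots is at most

$$
\sqrt{2n/q}+\sqrt q\cdot Cq^{\theta/2}\le(\sqrt2+2C)\,n^{\theta'/2}.\qquad\blacksquare
$$

**Proof of Theorem 6.** Put $\theta=1/\gamma-1>(\sqrt5-1)/2$, and take $C$ from Lemma 7. If $\min\{b^\gamma,K/(8C)\}<1$, the claim is trivial for $C_\gamma\ge8C$. Otherwise let $n$ be the largest power of two not exceeding this minimum. Take the vectors $u_j$ of Lemma 7 and put

$$
\sigma_j=\sqrt{\|u_j\|_1/n},\qquad \sigma=\sum_j\sigma_j,\qquad s_j=\frac{b\varepsilon\,\sigma_j}{4\sigma}.
$$

Let $\bar u_j$ be $u_j$ with its mean subtracted from each coordinate. It has sum zero, and $\|\bar u_j\|_1\le2\|u_j\|_1$. We can therefore write $\bar u_j=c_j(\lambda_j^+-\lambda_j^-)$, where $\lambda_j^\pm$ are distributions on $[n]$ and $0\le c_j\le\|u_j\|_1$.

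*The instance.* Use $4J\le K/2$ probes, indexed by $(z,j,\pm)$. Divide the other labels evenly into $n$ nonempty blocks, each of size at most $2K/n$. In probe $(z,j,\pm)$ and group $z$, plant $\lambda_j^\pm$ with strength $s_j$. The strengths sum to $b\varepsilon$, and the benchmark has accuracy at least $1/2$.

*Fairness enforces the tests.* Let $f$ be fair and fix $z$. By (5), the rows in group $z$ of probes $(z,j,+)$ and $(z,j,-)$ are each within $2\varepsilon$ of $U'$ in $\ell_1$. Subtract them, and merge coordinates according to $T_1,\dots,T_n$. Merging does not increase the $\ell_1$ norm, so

$$
\frac{s_j}{1+s_j}\,\|(\lambda_j^+-\lambda_j^-)G\|_1\le4\varepsilon.
$$

Using $\sigma^2\le C^2n^\theta$ and $n^{1+\theta}\le b$, we obtain

$$
\sum_j\|\bar u_jG\|_1\le4\varepsilon\sum_j\|u_j\|_1\Big(1+\frac1{s_j}\Big)\le4C\varepsilon n+\frac{16n\sigma^2}b\le4C\varepsilon n+16C^2.
\tag{8}
$$

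*The tests bound the accuracy.* Let $\psi^k$ be column $k$ of $G$, and let $m_k$ be its mean. Since $G$ is stochastic, $\sum_km_k=1$. Applying (1) to $\psi^k-m_k\mathbf 1$ gives

$$
G_{kk}-m_k\le\sum_j|\langle u_j,\psi^k-m_k\mathbf 1\rangle|=\sum_j|(\bar u_jG)_k|.
$$

Summing over $k$ and using (8), we get $\operatorname{tr}G\le1+4C\varepsilon n+16C^2$. By (6), applied to both groups,

$$
\operatorname{acc}(f)\le\frac1K+8C\varepsilon+\frac{2+32C^2}{n}.
$$

The theorem follows because $1/n\le2\max\{b^{-\gamma},8C/K\}$. ∎
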